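# A Short Proof of Penalty Exactness in Biconvex Surrogate Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Biconvex surrogate minimization learns a low-rank positive semidefinite matrix through two factors tied together by a quadratic penalty. The main theorem of Hu and Kwok states that the two factors have the same limit once the penalty parameter exceeds a threshold computed from the iterates. We prove this theorem by evaluating one limit: if the factors stay apart, the update rule forces the threshold to be asymptotically at least twice the penalty parameter. The proof uses no auxiliary lemma, and no convexity or symmetry of the loss. It also shows that half the original threshold suffices, and the constant one half is optimal. Their second criterion, stated in terms of Lipschitz constants, follows from a scaling argument when the constants are global, and fails when they are local.**

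***Index Terms*— Biconvex optimization, block coordinate descent, exact penalty, low-rank factorization, semidefinite programming.**

## I. Introduction

Kernel learning, metric learning, and matrix completion all lead to semidefinite programs of the form

$$\min_{Z\succeq 0}\tilde f(Z) \tag{1}$$

with a convex differentiable loss $\tilde f$ on $\mathbb R^{n\times n}$. When a solution of rank at most $r$ is sought, the factorization of Burer and Monteiro [1] gives

$$\min_{X\in\mathbb R^{n\times r}}\tilde f(XX^\top). \tag{2}$$

To obtain convex subproblems, Hu and Kwok [2] use two factors. With $f(X,Y)=\tilde f(XY^\top)$ and a penalty parameter $\gamma>0$, their biconvex surrogate (BiS) algorithm applies alternating extrapolated gradient steps to

$$\min_{X,Y\in\mathbb R^{n\times r}}F(X,Y)\equiv f(X,Y)+\frac{\gamma}{2}\|X-Y\|^2. \tag{3}$$

A quadratic penalty usually enforces its constraint only as $\gamma\to\infty$ [3, Sec. 17.1]. The main result of [2], Theorem 1 there, gives a condition under which a finite $\gamma$ does so. Two numbers $\mu_k^X$ and $\mu_k^Y$ are computed at iteration $k$. If $\gamma>\min\{\mu_k^X,\mu_k^Y\}$ along the run, then the limits $\bar X$ and $\bar Y$ of the factors are equal.

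This paper gives a proof of a few lines. The number $\mu_k^X$ contains a quotient $2\langle A_k,G_k\rangle/\|A_k\|^2$, where $A_k$ is the gap between the factors and $G_k$ is a partial gradient of $f$. The update rule gives $G_k-\gamma A_k\to0$. If the gap does not close, the quotient therefore tends to $2\gamma$, and $\gamma$ cannot stay above $\mu_k^X$. The same holds for $\mu_k^Y$.

Section II describes the existing proofs of exactness. Section III states the results, Section IV shows by an example that they are sharp, and Section V concludes. The proofs are in the Appendix, and that of the main theorem (Appendix A-A) depends on none of the others.

*Notation:* We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|^2=\langle A,A\rangle$, and $[t]_+=\max\{t,0\}$. The gradients of $f$ in its first and second arguments are $\nabla_Xf$ and $\nabla_Yf$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

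## II. Related Work: Exact Quadratic Penalties

The only earlier proof of [2, Th. 1] that we know is the original one, which passes through six lemmas. For each block, it expands two squared distances to show that, when $\gamma$ exceeds the threshold, the new iterate is closer to the other factor than to its own extrapolated point. It then takes limits in a product inequality. This last step relies on the convergence of $\mu_k^X$ and $\mu_k^Y$ [2, Lemma 1]. However, the expressions given for their limits have the denominator $\|\bar X-\bar Y\|^2$, which vanishes exactly when the theorem's conclusion holds. Our proof needs neither the distance comparison nor the convergence of the thresholds.

Other exactness results use spectral conditions. Zhu *et al.* [4] gave one for symmetric nonnegative matrix factorization, and Yang *et al.* [5] extended it to a class of regularized least-squares models. For convex losses with $\tilde f(Z)=\tilde f(Z^\top)$, a stationary point of (3) has equal factors if $2\gamma$ exceeds the largest eigenvalue of the symmetric part of $\nabla\tilde f(XY^\top)$. Hu [6] attributes this criterion to earlier joint work and refines it. The proofs in [4] and [6] subtract the two stationarity equations, control a skew-symmetric term, and apply an eigenvalue bound. These results require symmetry of the loss and do not address the thresholds of [2, Th. 1]. Han *et al.* [7] treat linearly constrained problems and obtain approximate stationarity of the midpoint of the factors.

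The identity behind our proof, $\nabla_Xf(\bar X,\bar Y)=\gamma(\bar Y-\bar X)$, is the standard stationarity condition for a quadratic penalty. Hu and Kwok themselves pair it with $\bar Y-\bar X$ in their argument for a different theorem [2, App. C]. What is new here is the observation that this pairing evaluates the quotient in their threshold, and so already proves their main theorem with a better constant.

## III. Exactness of the Penalty

### A. The Iteration

Fix $\gamma>0$, and let $X_{-1}=X_0$ and $Y_{-1}=Y_0$. For $k=1,2,\ldots$, the BiS algorithm [2, Algorithm 1] forms

$$\begin{aligned}\hat X_{k-1}&=X_{k-1}+\omega^X_{k-1}(X_{k-1}-X_{k-2})\\ \hat Y_{k-1}&=Y_{k-1}+\omega^Y_{k-1}(Y_{k-1}-Y_{k-2})\end{aligned} \tag{4}$$

and takes one gradient step on $F$ in each block:

$$X_k=\hat X_{k-1}-\frac{\nabla_Xf(\hat X_{k-1},Y_{k-1})+\gamma(\hat X_{k-1}-Y_{k-1})}{L^X_{k-1}+\gamma} \tag{5}$$

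$$Y_k=\hat Y_{k-1}-\frac{\nabla_Yf(X_k,\hat Y_{k-1})+\gamma(\hat Y_{k-1}-X_k)}{L^Y_{k-1}+\gamma}. \tag{6}$$

Here $L^X_{k-1}$ and $L^Y_{k-1}$ estimate the smoothness constants of $f(\cdot,Y_{k-1})$ and $f(X_k,\cdot)$.

*Assumption 1:* The sequences $\omega_k^X,\omega_k^Y,L_k^X,L_k^Y$ are nonnegative and bounded.

This holds in the setting of [2]. That paper follows Xu and Yin [8], where the Lipschitz estimates lie between two positive constants, and it takes weights $0\le\omega_k\le\sqrt{L_{k-1}/L_k}$ in each block. Its explicit choice of weights is always below $1$. The bound on $L_k^X$ and $L_k^Y$ can in fact be dropped (Remark 3 in the Appendix).

### B. Equality of the Limits

The thresholds of [2] are

$$\mu_k^X=\left[L^X_{k-1}+\frac{2\langle Y_{k-1}-\hat X_{k-1},\,\nabla_Xf(\hat X_{k-1},Y_{k-1})\rangle}{\|Y_{k-1}-\hat X_{k-1}\|^2}\right]_+ \tag{7}$$

$$\mu_k^Y=\left[L^Y_{k-1}+\frac{2\langle X_k-\hat Y_{k-1},\,\nabla_Yf(X_k,\hat Y_{k-1})\rangle}{\|X_k-\hat Y_{k-1}\|^2}\right]_+. \tag{8}$$

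If a denominator is zero, the corresponding threshold may be given any value in $[0,\infty]$. This choice does not affect any result below.

*Theorem 1:* Under Assumption 1, let $X_k\to\bar X$ and $Y_k\to\bar Y$. If

$$\gamma>\frac12\liminf_{k\to\infty}\,\min\{\mu_k^X,\mu_k^Y\} \tag{9}$$

then $\bar X=\bar Y$.

The statement of [2, Th. 1] leaves the index $k$ unquantified, and the surrounding text uses both the values along the run and their limits. Both readings are covered, as is [2, Corollary 2].

*Corollary 1:* Under Assumption 1, let $X_k\to\bar X$ and $Y_k\to\bar Y$. Suppose that one of the following holds.

1. $\gamma>\min\{\mu_k^X,\mu_k^Y\}$ for all $k$, or just for infinitely many $k$.
2. The thresholds have limits $\mu^{\bar X}$ and $\mu^{\bar Y}$, and $\gamma>\min\{\mu^{\bar X},\mu^{\bar Y}\}$.

Then $\bar X=\bar Y$, and $\bar X$ is a stationary point of (2).

*Remark 1:* The thresholds depend on the run, and hence on $\gamma$. Like the original condition, (9) therefore certifies a given run. For penalties that can be chosen before the run, under further assumptions, see [4] and [6].

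Theorem 1, like [2, Th. 1], is a statement about the limits of the iterates. The following supplement shows that no convergence theorem is needed to use it: under the step rules of [2], the same proof applies to cluster points.

*Proposition 1:* Let Assumption 1 hold and let $f$ be bounded below. Suppose that for $k\ge2$ we have $L^X_{k-1}(\omega^X_{k-1})^2\le L^X_{k-2}$ and the line-search inequality

$$\begin{aligned}f(X_k,Y_{k-1})\le{}& f(\hat X_{k-1},Y_{k-1})+\langle\nabla_Xf(\hat X_{k-1},Y_{k-1}),X_k-\hat X_{k-1}\rangle\\&+\frac{L^X_{k-1}}2\|X_k-\hat X_{k-1}\|^2\end{aligned} \tag{10}$$

together with their counterparts for the $Y$-block. If $(X_k,Y_k)\to(\bar X,\bar Y)$ along a subsequence, and (9) holds along that subsequence, then $\bar X=\bar Y$.

In particular, if $\gamma>\min\{\mu_k^X,\mu_k^Y\}$ for all large $k$, then every cluster point has equal factors.

### C. The Lipschitz Criterion

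A second criterion [2, Th. 2] assumes that $f$ is bounded below, that $f(X,Y)=f(Y,X)$, and that $f(\cdot,U)$ is $L^X$-smooth and $f(U,\cdot)$ is $L^Y$-smooth for every $U$. It concludes that $\bar X=\bar Y$ when $\gamma>\frac14\min\{L^X,L^Y\}$. With constants independent of $U$, this is true, but for a degenerate reason.

*Theorem 2:* Let $f(X,Y)=\tilde f(XY^\top)$ be bounded below. Suppose that, for some finite $L$, the function $f(\cdot,U)$ is $L$-smooth for every $U$. Then $f$ is constant. Consequently, for every $\gamma>0$, all stationary points of (3) have equal factors, and so do all limits of (4)–(6) under Assumption 1.

For a nonconstant $f$ that is bounded below, the constants must therefore depend on $U$. Section IV shows that the criterion fails if they are taken along the run or near its limit.

## IV. An Example

We use a scalar instance of the stationary pairs with opposite factors studied in [6]. Let $n=r=1$ and $\gamma>0$, and put

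$$a=2\gamma+1,\qquad \tilde f(z)=\tfrac12(z+a)^2.$$

Then $f$ is symmetric and nonnegative, and

$$F(x,y)=\tfrac12(xy+1)^2+\tfrac\gamma2(x+y)^2+2\gamma(\gamma+1).$$

Thus $(1,-1)$ is a global minimizer of $F$. Since $\nabla_Xf(x,-1)=x-a$ and $\nabla_Yf(1,y)=y+a$, both block smoothness constants at this point equal $1$.

Start from $(x_0,y_0)=(2a+1,-1)$, with $L_k^X=L_k^Y=1$ and any admissible weights. The extrapolated points cancel in (5) and (6), so by induction

$$x_k=\frac{a-\gamma}{1+\gamma}=1,\qquad y_k=\frac{\gamma-a}{1+\gamma}=-1\qquad(k\ge1).$$

The limits differ. Substitution in (7) and (8) gives

$$\mu_1^X=0,\qquad \mu_k^X=\mu_k^Y=1+2\gamma\quad(k\ge3).$$

*1) The Constant in (9) Is Optimal:* For any $c<1/2$, we have $\gamma>c(1+2\gamma)$ once $\gamma$ is large. Hence Theorem 1 is false with $c$ in place of $1/2$.

*2) One Index Is Not Enough:* Here $\gamma>\min\{\mu_1^X,\mu_1^Y\}=0$. The hypothesis of [2, Th. 1] therefore cannot be read as a condition at a single iteration.

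*3) Local Lipschitz Constants Are Not Enough:* For $\gamma>1/4$, the inequality in [2, Th. 2] holds with the exact block constants along the run. For larger $\gamma$, it holds with constants valid on a neighborhood of the limit. Yet the factors differ. The argument in [2, App. C] does not carry over because it identifies $\nabla_Xf(\bar X,\bar Y)$ with $\nabla_Xf(\bar Y,\bar X)$, which symmetry does not justify. In this example they are $-2\gamma$ and $2\gamma$.

## V. Conclusion

The exactness theorem for BiS follows from taking the limit of its update rule. Unequal limits force both thresholds to be asymptotically at least $2\gamma$. This proves the theorem of Hu and Kwok without intermediate lemmas and improves its constant to the optimal value $1/2$. Local block Lipschitz constants alone cannot replace these thresholds.

## Appendix A: Proofs

### A. Proof of Theorem 1

*Proof:* Let $D=\bar Y-\bar X$, $A_k=Y_{k-1}-\hat X_{k-1}$, and $G_k=\nabla_Xf(\hat X_{k-1},Y_{k-1})$. The weights are bounded, so (4) gives $\hat X_{k-1}\to\bar X$, and hence $A_k\to D$. Rearranging (5), and using that $L^X_{k-1}$ is bounded, we get

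$$G_k=\gamma A_k-(L^X_{k-1}+\gamma)(X_k-\hat X_{k-1})\;\longrightarrow\;\gamma D. \tag{11}$$

Suppose that $D\ne0$. Then $A_k\neq0$ for large $k$, and since $L^X_{k-1}\ge0$,

$$\mu_k^X\;\ge\;\frac{2\langle A_k,G_k\rangle}{\|A_k\|^2}\;\longrightarrow\;\frac{2\langle D,\gamma D\rangle}{\|D\|^2}=2\gamma.$$

In the same way, $X_k-\hat Y_{k-1}\to-D$ and (6) gives $\nabla_Yf(X_k,\hat Y_{k-1})\to-\gamma D$, so the quotient in (8) also tends to $2\gamma$. Thus $\liminf_k\min\{\mu_k^X,\mu_k^Y\}\ge2\gamma$, contrary to (9). ∎

*Remark 3:* The Lipschitz estimates need not be bounded. If $D\neq0$, then $\varepsilon_k=\langle A_k,X_k-\hat X_{k-1}\rangle/\|A_k\|^2\to0$, and the equality in (11) gives

$$\mu_k^X\ge(1-2\varepsilon_k)L^X_{k-1}+2\gamma(1-\varepsilon_k).$$

The first term is eventually nonnegative, so again $\liminf_k\mu_k^X\ge2\gamma$. The same applies to $\mu_k^Y$.

### B. Proof of Corollary 1

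*Proof:* Either condition gives $\liminf_k\min\{\mu_k^X,\mu_k^Y\}\le\gamma<2\gamma$, so $\bar X=\bar Y$ by Theorem 1. A differentiable convex function on $\mathbb R^{n\times n}$ has a continuous gradient [9, Corollary 25.5.1], so $f$ is continuously differentiable. Hence (11) and its $Y$-counterpart give $\nabla_Xf(\bar X,\bar X)=\nabla_Yf(\bar X,\bar X)=0$. The sum of these two matrices is the gradient of the objective in (2) at $\bar X$. ∎

### C. Proof of Proposition 1

*Proof:* We first show that the steps tend to zero, by the standard sufficient-decrease argument (cf. [8], [10]). Put $d_k^X=\|X_k-X_{k-1}\|^2$ and $d_k^Y=\|Y_k-Y_{k-1}\|^2$. Fix $k\ge2$, and let $G_k$ be as above. By (5), $X_k$ minimizes the quadratic

$$\begin{aligned}q(X)={}&f(\hat X_{k-1},Y_{k-1})+\langle G_k,X-\hat X_{k-1}\rangle\\&+\frac{L^X_{k-1}}2\|X-\hat X_{k-1}\|^2+\frac\gamma2\|X-Y_{k-1}\|^2\end{aligned}$$

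whose Hessian is $(L^X_{k-1}+\gamma)I$. By (10), $F(X_k,Y_{k-1})\le q(X_k)$. Therefore

$$F(X_k,Y_{k-1})+\frac{L^X_{k-1}+\gamma}2d_k^X\le q(X_{k-1})\le F(X_{k-1},Y_{k-1})+\frac{L^X_{k-2}}2d^X_{k-1}.$$

The last inequality uses the condition on the weights and the convexity of $f(\cdot,Y_{k-1})$, which is $\tilde f$ composed with a linear map. Add the corresponding inequality for the $Y$-block. With

$$E_k=F(X_k,Y_k)+\tfrac12\left(L^X_{k-1}d_k^X+L^Y_{k-1}d_k^Y\right)$$

we obtain $E_k+\frac\gamma2(d_k^X+d_k^Y)\le E_{k-1}$. Since $E_k$ is bounded below, $d_k^X+d_k^Y\to0$.

Along the given subsequence, $X_k$ and $\hat X_{k-1}$ therefore tend to $\bar X$, while $Y_k$, $Y_{k-1}$, and $\hat Y_{k-1}$ tend to $\bar Y$. These are the only limits used in the proof of Theorem 1, which now applies along the subsequence. ∎

### D. Proof of Theorem 2

*Proof:* Fix $U$ and let $\varphi=f(\cdot,U)$. For $t>0$, we have $\varphi(X)=f(X/t,tU)$, so $\varphi$ is $(L/t^2)$-smooth. Letting $t\to\infty$ shows that $\varphi$ is affine. Being bounded below, it is constant, with value $\varphi(0)=\tilde f(0)$. As $U$ was arbitrary, $f$ is constant.

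At a stationary point of (3), we then have $\gamma(X-Y)=0$. For a limit of the iteration, (11) with $G_k=0$ gives $\bar X=\bar Y$. ∎
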